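\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\expit}{expit}

\title{\bf An elementary proof of asymptotic normality for a joint model of longitudinal outcomes with informative presence and observation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
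A laboratory value enters an electronic health record only if the patient visits and a test is ordered. The EHRJoint estimator of Du, Shi and Mukherjee corrects for both selection steps. Its asymptotic normality was obtained by expanding the estimating equations around an infinite-dimensional baseline intensity. We give a short, self-contained proof that treats every estimated quantity as a finite vector indexed by the patients' records. One lemma shows that a first-order expansion of such a vector survives smooth entrywise maps and sample averages. Apart from two concave maximizations, the estimator involves no other operation. The proof rests on second-moment bounds, the law of large numbers and the ordinary central limit theorem. It needs no empirical process theory, martingales or functional delta method. It allows unbounded covariates, covariate paths of unbounded variation and censoring times arbitrarily close to zero, and it gives the asymptotic covariance explicitly.
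\end{abstract}

\section{Introduction}

In electronic health records (EHR), both the timing of visits and the decision to measure a biomarker can carry information about the biomarker. These phenomena are called \textit{informative presence} and \textit{informative observation}. Building on the centered estimating equations of \citet{linying}, \citet{liang} handled the first through a gamma frailty linked to the random effects of the outcome. \citet{du} added a model for the second. Their main theorem states that the resulting estimator, EHRJoint, is asymptotically normal.

The last estimating equation of EHRJoint is linear in the parameter of interest, so the difficulty lies entirely in its estimated inputs. An estimate of the cumulative baseline intensity enters a frailty variance, a predicted frailty for each patient, and the denominators of a set of weights. These are combined into time-dependent averages, which are then summed over the same visits that produced the baseline estimate.

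We reprove the theorem without expanding this composite expression. The algorithm evaluates functions only at enrollment and at visits, so each of its intermediate results is a finite vector. We define what it means for such a vector to have a first-order expansion, measuring the error in the ordinary Euclidean norm. We then show that smooth maps and averages preserve this property. The proof of the theorem consists of reading the algorithm from top to bottom. The first-stage estimators are included, and no asymptotic result about them is imported.

Section~\ref{sec:methods} describes the estimator, discusses earlier arguments, and states the assumptions and the theorem. Section~\ref{sec:conclusion} gives recommendations and limitations. The complete proof is in Supplementary Sections~\ref{S:rules}--\ref{S:proof}, and the covariance is evaluated in Section~\ref{S:M}. All four sections are included below.

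\section{Methods}\label{sec:methods}

\subsection{Framework}

The data $O_1,\dots,O_n$ of $n$ patients are independent with common law $P$. We omit the index for a generic patient. Write $\cX=(X(\cdot),W,V,C)$ for the covariates and the censoring time. Let $Z(t)$ be a subvector of $X(t)$, and put $\xi(t)=I(t\le C)$. Time integrals run over the study period $[0,\tau]$, and $\expit(z)=1/(1+e^{-z})$.

The \textbf{visiting process} $N(t)$ counts visits, of which there are $m=N(\tau)$ in total. Given a frailty $\eta$ with mean $1$ and variance $\sigma^2$, its rate is $\xi(t)\eta e^{\gamma^\top W}\dd\Lambda_0(t)$.

The \textbf{observation process} $R(t)$ indicates whether the biomarker is recorded at a visit. This happens with probability $\omega=\expit(\alpha^\top V)$.

The \textbf{longitudinal process} is $Y(t)=\beta_0(t)+\beta^\top X(t)+b^\top Z(t)+\epsilon(t)$, where $\epsilon$ has mean zero and $\E(b\mid\eta)=\theta(\eta-1)$. The target is $\phi=(\beta^\top,\theta^\top)^\top$.

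With the convention $0/0=0$, define
\begin{equation}\label{eq:defs}
\mu=e^{\gamma^\top W}\Lambda_0(C),\quad
\kappa=\frac{(m-\mu)\sigma^2}{1+\mu\sigma^2},\quad
p=\frac{\omega m}{\Lambda_0(C)},\quad
D(t)=\begin{pmatrix}X(t)\\ \kappa Z(t)\end{pmatrix}.
\end{equation}
For $k=0,1,2$, let $S_k(t;g)=n^{-1}\sum_j\xi_j(t)e^{g^\top W_j}W_j^{\otimes k}$, where $W^{\otimes k}$ means $1$, $W$ and $WW^\top$, respectively. Algorithm~\ref{alg} is EHRJoint in this notation. The quantities $n_i$, $\sigma_\eta^2$ and $B_i(t)$ of \citet{du} are our $m_i$, $\sigma^2$ and $\kappa_iZ_i(t)$.

\begin{algorithm}[H]
\caption{The EHRJoint estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\wh\gamma$ and $\wh\alpha$ be the roots in $g$ and $a$ of
\[
\sum_i\int\Big\{W_i-\frac{S_1(t;g)}{S_0(t;g)}\Big\}\dd N_i=0,\qquad
\sum_iV_i\int\{R_i-\expit(a^\top V_i)\}\dd N_i=0 .
\]
\STATE Put $\wh\omega_i=\expit(\wh\alpha^\top V_i)$, $\wh\mu_i=e^{\wh\gamma^\top W_i}\wh\Lambda_0(C_i)$, and
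\[
\wh\Lambda_0(c)=\frac1n\sum_i\int_0^c\frac{\dd N_i(t)}{S_0(t;\wh\gamma)},\qquad
\wh\sigma^2=\max\Big\{\frac{\sum_im_i(m_i-1)}{\sum_i\wh\mu_i^2}-1,\ 0\Big\}.
\]
\STATE Obtain $\wh\kappa_i,\wh p_i,\wh D_i$ by substitution in \eqref{eq:defs}, and put $\overline D=\sum_j\xi_j\wh p_j\wh D_j\big/\sum_j\xi_j\wh p_j$.
\STATE Let $\wh\phi$ be the root of $U(\varphi)=\sum_i\int(\wh D_i-\overline D)(Y_i-\varphi^\top\wh D_i)R_i\dd N_i$.
\end{algorithmic}
\end{algorithm}

Equation (6) of \citet{du} prints ``min'' in the definition of $\wh\sigma^2$. This is a misprint, since it would make the variance estimate nonpositive.

\subsection{Existing approaches}

\noindent\textbf{Expansion around the baseline intensity.} \citet{du} follow \citet{liang}, and describe their derivation as a Taylor expansion around the infinite-dimensional parameter $\Lambda_0$. The standard input to an argument of this kind is an expansion of $\wh\Lambda_0(t)$ that is uniform in $t$. \citet{lwyy} obtain one from empirical process theory, for covariates of bounded variation. \citet{zhou} prove asymptotic normality of a different estimator in the model of Liang et al. \citet{yang} treat a variant of EHRJoint with a Gaussian latent variable, and appeal to martingale central limit theory.

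The supplement containing the proof of \citet{du} and their formulas for $\bH$ and $\bM$ was not available to us, so the description above rests on their main text. We state our regularity conditions in full and derive both matrices afresh. By uniqueness of the limit law, our covariance agrees with any correct expression for it.

\medskip\noindent\textbf{Sources of our argument.} Linearizing a double average is the idea of \citet{vonmises} and \citet{hoeffding}. We borrow from \citet{kg} the device of deleting the diagonal of an empirical kernel matrix and approximating in Hilbert--Schmidt norm by finite rank. Computing influence functions by a chain rule over simple operations is also established; see \citet{jordan} and \citet{luedtke}. For $\wh\gamma$ and $\wh\alpha$ we use the familiar concavity argument \citep{ag,hp}, with a multiplicative Hessian bound of the kind used by \citet{bach}. Conditioning on the number of visits goes back at least to \citet{wqc}, and underlies the estimating equations of \citet{liang} and \citet{du}. Our contribution is the formulation in Lemma~\ref{lem:rules}, in which a single argument controls all the remainders.

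\subsection{Our proposal}

\subsubsection{Model specification and assumptions}

\begin{assumption}\label{A1}
Given $\cX$, the frailty $\eta$ is gamma with mean $1$ and variance $\sigma^2$. Given $(\cX,\eta)$, $N$ is a Poisson process with mean measure $\xi\eta e^{\gamma^\top W}\dd\Lambda_0$. At each visit time $T$,
\begin{align*}
\mathbb P\{R(T)=1\mid\cX,\eta,N\}&=\omega,\\
\E\{Y(T)\mid\cX,\eta,N,R(T)=1\}&=\beta_0(T)+\beta^\top X(T)+(\eta-1)\theta^\top Z(T).
\end{align*}
\end{assumption}

This spells out the model and Assumptions 1--4 of \citet{du}, whose expectations are all conditional on the covariates. The Poisson property is implicit in their closed form for $\E(\eta\mid m,C)$. Outcomes and recording indicators may be dependent across a patient's visits.

The other assumptions are regularity conditions. Put
\begin{gather*}
F=1+m+|W|+|V|+e^{\gamma^\top W}+\sup_t|X(t)|,\\
s_k(t)=\E S_k(t;\gamma),\qquad w(t)=\frac{s_1(t)}{s_0(t)},\qquad u(t)=\frac{\E\{\xi(t)pD(t)\}}{\E\{\xi(t)p\}}.
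\end{gather*}

\begin{assumption}\label{A2}
$C\le\tau$ and $\mathbb P(C=\tau)>0$. The function $\beta_0$ is bounded, and $\Lambda_0$ is continuous with $0=\Lambda_0(0)<\Lambda_0(\tau)<\infty$.
\end{assumption}

\begin{assumption}\label{A3}
$X(\cdot)$ is jointly measurable. The variables $|W|$, $|V|$, $e^{\gamma^\top W}$ and $\sup_t|X(t)|$ have moments of all orders, and $\E(F^5\int Y^2R\dd N)<\infty$.
\end{assumption}

\begin{assumption}\label{A4}
The following matrices are nonsingular:
\begin{gather*}
\Omega_\gamma=\int(s_2-s_0ww^\top)\dd\Lambda_0,\qquad
\Omega_\alpha=\E\{m\omega(1-\omega)VV^\top\},\\
\bH=\E\int(D-u)(D-u)^\top R\dd N .
\end{gather*}
\end{assumption}

By H\"older's inequality, the last condition in Assumption~\ref{A3} holds if $\E\int|Y|^{2+\delta}R\dd N<\infty$ for some $\delta>0$. Thus the moment conditions cover bounded covariates as well as the Gaussian covariates, random effects and errors simulated by \citet{du}. Censoring may be random and depend on the covariates. Although $\Lambda_0(C)$ appears in a denominator, it need not be bounded away from zero.

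\subsubsection{Parameter estimation and inference}

\begin{theorem}[\citealp{du}]\label{thm}
Let Assumptions \ref{A1}--\ref{A4} hold with $\sigma^2>0$. With probability tending to one, the roots in Algorithm~\ref{alg} exist and are unique. Moreover,
\[
\sqrt n\,(\wh\phi-\phi)=\bH^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_p(1)
\ \xrightarrow{d}\ \mathcal N\big(0,\ \bH^{-1}\bM(\bH^{-1})^\top\big),
\]
where $\psi$ is the mean-zero, square-integrable function in \eqref{eq:psi} and $\bM=\E(\psi\psi^\top)$.
\end{theorem}

The proof turns on a choice of norm. Our vectors have about $n$ entries, each typically estimated with error of order $n^{-1/2}$, so the error vector has Euclidean norm $O_p(1)$. We call a remainder negligible if its Euclidean norm tends to zero. Averaging multiplies the vector by a matrix of Frobenius norm $O_p(1)$, so negligible remainders stay negligible. A smooth map creates a quadratic remainder, bounded by the norm of the error vector times its largest entry, and the largest entry tends to zero. Section~\ref{S:rules} makes these two statements precise.

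\section{Conclusion and Recommendations}\label{sec:conclusion}

The asymptotic normality of EHRJoint follows from the way it is computed, together with the moment identities that motivate it. Taking $R\equiv\omega\equiv\wh\omega\equiv1$ and omitting $\wh\alpha$ gives the same proof for the estimator of \citet{liang}.

\medskip\noindent\textbf{\underline{When to use this argument}}

Lemma~\ref{lem:rules} does not use the joint model. For another estimator built from averages and smooth maps, one need only check the hypotheses of its rules at each step. Ordinary differentiation then gives the influence function.

\medskip\noindent\textbf{\underline{Limitations and extensions}}

Like the original theorem, ours excludes $\sigma^2=0$, where $\theta$ is not identified. The argument gives no rate of convergence to the normal law. We do not study the bootstrap or plug-in estimation of $\bM$.

\section*{Supplementary Material}
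\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Three rules for first-order expansions}\label{S:rules}

A patient with data $o$ has an \textit{enrollment record} $(o,0)$ and a \textit{visit record} $(o,T)$ for each visit time $T$. Let $\cR(o)$ be the set of these $1+m$ records. We write $t_x$ for the time of a record $x$, and $m_x,C_x,\dots$ for the data of its patient. Define the finite measure $\nu$ by $\int a\dd\nu=\E\sum_{x\in\cR(O)}a(x)$.

An \textit{array} is a real vector with one entry for each record of each of the $n$ patients, and $\|\cdot\|$ is its Euclidean norm, without normalization. A nonrandom function $a\in L^2(\nu)$ defines an array with $\E\|a\|^2=n\int a^2\dd\nu$. Vector and matrix quantities are treated coordinatewise.

Let $L_0^2(P)$ be the mean-zero functions in $L^2(P)$, and write $\bar b=n^{-1}\sum_ib(O_i)$. We use the elementary fact that $\max_{i\le n}|Q(O_i)|=o_p(n)$ for integrable $Q$.

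Let $\cH$ consist of the functions $k(x,o)$ in $L^2(\nu\otimes P)$ that have mean zero in $o$, with norm $\|k\|_2$. For a record $x$ of patient $i$, put
\[
(Lk)(x)=\frac1n\sum_{j\ne i}k(x,O_j).
\]
Given $O_i$, the summands are independent and centered. Hence
\begin{equation}\label{eq:L}
\E\|Lk\|^2\le\|k\|_2^2 .
\end{equation}
For a product $k(x,o)=a(x)b(o)$ with $a\in L^2(\nu)$ and $b\in L^2_0(P)$,
\begin{equation}\label{eq:prod}
\|Lk-a\bar b\|\le n^{-1}\|a\|\max_i|b(O_i)|=o_p(1).
\end{equation}
Call $k$ \textit{simple} if it is a finite sum of such products with each $a$ bounded. Simple functions are dense in $\cH$.

\begin{definition}
An array $\wh f$ is \textit{expandable}, with nonrandom \textit{limit} $f(x)$ and \textit{influence} $\dot f\in\cH$, if $\|\wh f-f-L\dot f\|=o_p(1)$. A statistic $T_n$ is \textit{asymptotically linear}, with limit $T$ and influence $b\in L_0^2(P)$, if $T_n=T+\bar b+o_p(n^{-1/2})$.
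\end{definition}

In particular, a nonrandom function is expandable with influence zero. Call a kernel $K(y,x)$ on pairs of records \textit{admissible} if
\[
\iint(1+m_x)K(y,x)^2\,\nu(\mathrm dy)\nu(\mathrm dx)<\infty
\quad\text{and}\quad
Q(o):=\sum_{x,y\in\cR(o)}|K(y,x)|\ \text{ is integrable.}
\]
Write $(Ka)(y)=\int K(y,x)a(x)\nu(\mathrm dx)$. For $k\in\cH$, define $Kk$ by the same integration in the first argument.

\begin{lemma}\label{lem:rules}
\textup{(a) Statistics.} A statistic $T_n$ is asymptotically linear with limit $T$ and influence $b$ if and only if the constant array $T_n$ is expandable with that limit and influence. In this case $a(x)(T_n-T)$ is expandable for every $a\in L^2(\nu)$, with limit $0$ and influence $a(x)b(o)$.

\textup{(b) Smooth maps.} Let $\wh f$ be a finite list of expandable arrays. Suppose that, for some $\delta>0$, the measurable function $\Phi(x,z)$ has continuous first and second derivatives in $z$ on $|z-f(x)|\le\delta$, bounded uniformly in $(x,z)$. Then $\Phi(x,\wh f(x))$ is expandable, with limit $\Phi(x,f(x))$ and influence $\partial_z\Phi(x,f(x))\dot f(x,o)$.

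\textup{(c) Averages.} Let $\wh f$ be expandable with bounded limit, and let $K$ be admissible. Then $y\mapsto n^{-1}\sum_xK(y,x)\wh f(x)$, summed over all sample records, is expandable. Its limit is $Kf$ and its influence is $k_f+K\dot f$, where
\[
k_f(y,o)=\sum_{x\in\cR(o)}K(y,x)f(x)-(Kf)(y).
\]
\end{lemma}

\begin{proof}
(a) Use \eqref{eq:prod}, together with $\|a\|=O_p(\sqrt n)$ and $\|1\|\ge\sqrt n$.

(b) For simple $k$, \eqref{eq:prod} gives $\max_x|Lk(x)|=o_p(1)$. This extends to all $k\in\cH$ by density and \eqref{eq:L}, because $\max_x|Lk|\le\max_x|Lk'|+\|L(k-k')\|$. Therefore
\[
\max_x|\wh f(x)-f(x)|=o_p(1),\qquad \|\wh f-f\|=O_p(1).
\]
With probability tending to one, Taylor's theorem applies at every record. The array of second-order remainders has norm at most a constant times $\max_x|\wh f-f|\cdot\|\wh f-f\|=o_p(1)$. The linear term has the stated expansion because $\partial_z\Phi$ is bounded.

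(c) Let $K_n$ be the matrix with entries $K(y,x)/n$. Write $K_n=K_n^0+K_n^1$, where $K_n^0$ holds the entries whose two records belong to the same patient. The squared Frobenius norm of $K_n^0$ is at most
\[
n^{-2}\sum_iQ(O_i)^2\le n^{-1}\max_iQ(O_i)\cdot\bar Q=o_p(1),
\]
and so is $\|K_n^0a\|^2$ when $|a|\le1$. The squared Frobenius norm of $K_n^1$ has expectation at most $\iint K^2\dd\nu\dd\nu$. Thus the operator norm of $K_n$ is $O_p(1)$.

For bounded $a$, the Cauchy--Schwarz inequality gives $Ka\in L^2(\nu)$ and $k_a\in\cH$. The identity $K_n^1a=(1-n^{-1})Ka+Lk_a$ then gives
\begin{equation}\label{eq:fixed}
\|K_na-Ka-Lk_a\|=o_p(1),\qquad\text{and hence}\qquad\|K_na-Ka\|=O_p(1).
\end{equation}
We claim next that
\begin{equation}\label{eq:commute}
\|K_nLk-L(Kk)\|=o_p(1)\qquad\text{for every }k\in\cH .
\end{equation}
For $k=a(x)b(o)$ with $a$ bounded, \eqref{eq:prod} reduces the left side to $|\bar b|\,\|K_na-Ka\|+o_p(1)$, which is $o_p(1)$ by \eqref{eq:fixed}. So the claim holds for simple $k$. It extends by density, using \eqref{eq:L}, the bound on the operator norm of $K_n$, and $\|Kk\|_2^2\le\|k\|_2^2\iint K^2\dd\nu\dd\nu$.

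Finally, $\|K_n(\wh f-f-L\dot f)\|=o_p(1)$. Apply \eqref{eq:fixed} to $f$ and \eqref{eq:commute} to $\dot f$.
\end{proof}

Rule (b) covers sums and products of expandable arrays with bounded limits, and quotients when the limit of the denominator is bounded away from zero. If $K$ does not depend on $y$, rules (c) and (a) together yield an asymptotically linear statistic.

\section{Consequences of the model}\label{S:model}

For two visit records, put $J(y,x)=I(t_y\le C_x)/\Lambda_0(C_x)$. Put $J=0$ for all other pairs. A patient who has a visit has $\Lambda_0(C)>0$ almost surely. We set $Y=0$ when $R=0$, which does not affect the estimator.

\begin{lemma}\label{lem:model}
\textup{(a)} We have $\E(m\mid\cX)=\mu$ and $\E\{m(m-1)\mid\cX\}=(1+\sigma^2)\mu^2$. If $G$ is a function of $(t,\cX,m)$, then, whenever the left sides converge absolutely,
\begin{gather*}
\E\int G\dd N=\E\int G\xi\frac{m}{\Lambda_0(C)}\dd\Lambda_0,\qquad
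\E\int GR\dd N=\E\int G\xi p\dd\Lambda_0,\\
\E\int G\,(Y-\phi^\top D)R\dd N=\E\int G\xi p\beta_0\dd\Lambda_0 .
\end{gather*}
In particular, $\E\dd N=s_0\dd\Lambda_0$.

\textup{(b)} For every positive integer $r$, both $\E F^r$ and $c_r=\E\{F^rm/\Lambda_0(C)\}$ are finite. Every kernel bounded in absolute value by $F_x^r\{1+J(y,x)+J(x,y)\}$ is admissible. So is the kernel $K^Y(y,x)$ equal to $RF^2(|Y|+F^2)$ evaluated at $x$ for visit records $x$, and to zero otherwise.
\end{lemma}

\begin{proof}
(a) The $k$th factorial moment of $m$ given $\cX$ is $\mu^k\E\eta^k$. Given $(\cX,\eta,m)$, the unordered visit times are independent with law $\xi\dd\Lambda_0/\Lambda_0(C)$. Given $(\cX,N)$, the frailty is gamma with shape $\sigma^{-2}+m$ and rate $\sigma^{-2}+\mu$, so its mean is $1+\kappa$. By Assumption~\ref{A1}, at a visit time $T$ the variables $R$ and $(Y-\phi^\top D)R$ therefore have conditional means $\omega$ and $\omega\beta_0(T)$ given $(\cX,N)$. Averaging over the visit times gives the identities.

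(b) For $k\ge1$, $\E(m^k\mid\cX)$ is a polynomial in $\mu=e^{\gamma^\top W}\Lambda_0(C)$ with no constant term. With Assumption~\ref{A3}, this proves that $\E F^r$ and $c_r$ are finite. By (a), $\E\{F^rN(c)\}\le c_r\Lambda_0(c)$ for every $c$. Integrating first over $y$ gives
\[
\iint F_x^rF_y^rJ(y,x)^2\,\nu(\mathrm dy)\nu(\mathrm dx)\le c_r\,\E\Big\{\frac{F^rm\,\Lambda_0(C)}{\Lambda_0(C)^2}\Big\}=c_r^2 .
\]
By symmetry the same bound holds with $J(x,y)$. Since $r$ is arbitrary, the first admissibility condition follows. The second follows from $Q\le F^{r+2}+2F^{r+1}m/\Lambda_0(C)$.

For $K^Y$, Assumption~\ref{A3} gives $\int(1+m)(K^Y)^2\dd\nu<\infty$. This also implies $\E Q=\int(1+m)K^Y\dd\nu<\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{S:proof}

We follow Algorithm~\ref{alg}, ignoring events whose probability tends to zero. Arrays needed only at visits are set to zero at enrollment records. Table~\ref{tab} lists the intermediate averages. Every kernel in it is admissible by Lemma~\ref{lem:model}(b). Every limit in it is bounded, by that lemma and the inequality $|D|\le(2+\sigma^2)F^2$. The limiting denominators satisfy
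\[
s_0(t)\ge s_0(\tau)>0,\qquad
\E\{\xi(t)p\}\ge\E\{I(C=\tau)\,\omega e^{\gamma^\top W}\}>0,\qquad \E\mu^2>0 .
\]

\begin{table}[H]
\centering\footnotesize
\caption{Applications of Lemma~\ref{lem:rules}(c). Here $t=t_y$, $\wh e=\exp\{(\wh\gamma-\gamma)^\top W\}$ and $\wh\lambda=\wh\Lambda_0(C)/\Lambda_0(C)$. Each kernel vanishes unless $x$ has the stated type. In rows 4 and 6--8, $y$ is a visit.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{clllll}
\toprule
&Output at $y$&Type of $x$&Kernel&Input at $x$&Limit\\
\midrule
1&$S_k(t;\gamma)$&enrollment&$\xi_x(t)e^{\gamma^\top W_x}W_x^{\otimes k}$&$1$&$s_k(t)$\\
2&$S_0(t;\wh\gamma)$&enrollment&$\xi_x(t)e^{\gamma^\top W_x}$&$\wh e$&$s_0(t)$\\
3&$\wh\Lambda_0(C_y)$&visit&$I(t_x\le C_y)$&$1/S_0(t_x;\wh\gamma)$&$\Lambda_0(C_y)$\\
4&$\wh\lambda_y$&visit&$J(x,y)$&$1/S_0(t_x;\wh\gamma)$&$1$\\
5&$n^{-1}\sum_j\wh\mu_j^2$&enrollment&$e^{2\gamma^\top W_x}$&$\wh e^{\,2}\wh\Lambda_0(C)^2$&$\E\mu^2$\\
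6&$n^{-1}\sum_j\xi_j\wh p_j$&visit&$J(y,x)$&$\wh\omega/\wh\lambda$&$\E(\xi p)$\\
7&$n^{-1}\sum_j\xi_j\wh p_jX_j$&visit&$J(y,x)X_x(t)$&$\wh\omega/\wh\lambda$&$\E(\xi pX)$\\
8&$n^{-1}\sum_j\xi_j\wh p_j\wh\kappa_jZ_j$&visit&$J(y,x)m_xZ_x(t)$&$(\wh\omega/\wh\lambda)(\wh\kappa/m)$&$\E(\xi p\kappa Z)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\underline{\textbf{Step 1: the estimators $\wh\gamma$ and $\wh\alpha$}}

The two equations in line 1 are the score equations of concave functions, namely the Cox partial log-likelihood and the logistic log-likelihood. We first show that, at the true parameter, each score divided by $n$ is asymptotically linear with limit zero, and each negative Hessian divided by $n$ converges to the corresponding $\Omega$.

In the logistic case both are averages of independent terms. The score terms are bounded by $F^2$ and are centered by Lemma~\ref{lem:model}(a). In the Cox case, row 1 and rule (b) show that $(W-S_1/S_0)/F$ and $S_2/S_0-(S_1/S_0)^{\otimes2}$ are expandable with bounded limits. Average them over visits, with kernels $F_x$ and $1$. The limits are $\int(s_1-ws_0)\dd\Lambda_0=0$ and $\Omega_\gamma$.

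The Hessians are stable under small changes of the parameter. If $|g-\gamma|\le cn^{-1/2}$, then $|(g-\gamma)^\top W_i|\le\varepsilon_n:=cn^{-1/2}\max_j|W_j|=o_p(1)$ for all $i$. Each normalized risk-set weight $\pi_j$ thus changes by a factor between $e^{-2\varepsilon_n}$ and $e^{2\varepsilon_n}$. So does each weighted variance $\min_z\sum_j\pi_j(h^\top W_j-z)^2$, and hence so does the quadratic form of the Cox Hessian. The logistic case is the same, with $V$ in place of $W$, because $\log\expit'$ is $1$-Lipschitz.

Now let $\ell_n$ be either log-likelihood, let $g_0$ be its true parameter, and put $\Delta_n=n^{-1/2}\nabla\ell_n(g_0)=O_p(1)$. For fixed $c$ and uniformly in $|h|\le c$, we have $-n^{-1}\nabla^2\ell_n(g_0+h/\sqrt n)=\Omega+o_p(1)$, and so
\[
\ell_n(g_0+h/\sqrt n)-\ell_n(g_0)=h^\top\Delta_n-\tfrac12h^\top\Omega h+o_p(1).
\]
As $\Omega$ is positive definite, taking $c$ large makes this negative on $|h|=c$ with limiting probability arbitrarily close to one. There is then an interior maximizer $\wh h$. By concavity, which is strict near $\wh h$, it gives the only root of the score. Integrating the Hessian yields $0=\Delta_n-\{\Omega+o_p(1)\}\wh h$. Hence $\wh\gamma$ and $\wh\alpha$ are asymptotically linear.

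\medskip\noindent\underline{\textbf{Step 2: the baseline intensity and the frailty variance}}

By rules (a) and (b), the arrays $\wh e$ and $\wh\omega=\expit\{\alpha^\top V+(\wh\alpha-\alpha)^\top V\}$ are expandable, with limits $1$ and $\omega$. Apply rows 2--5 in order, using rule (b) to form each input. This shows that $\wh\Lambda_0(C)$ and $\wh\lambda$ are expandable and that $n^{-1}\sum_j\wh\mu_j^2$ is asymptotically linear.

The average $n^{-1}\sum_jm_j(m_j-1)$ has limit $(1+\sigma^2)\E\mu^2$. Since $\sigma^2>0$, the truncation at zero is inactive near the limit. So $\wh\sigma^2$ is asymptotically linear with limit $\sigma^2$.

\medskip\noindent\underline{\textbf{Step 3: the regressors and their centering}}

At a visit record $m\ge1$, and
\[
\frac{\wh\kappa}{m}=\frac{m^{-1}+\wh\sigma^2}{1+\mu\wh z}-m^{-1},\qquad \wh z=\wh e\,\wh\lambda\,\wh\sigma^2 .
\]
The array $\wh z$ is expandable with limit $\sigma^2>0$. For $z>0$, the first two derivatives of $z\mapsto(1+\mu z)^{-1}$ are bounded by $1/z$ and $2/z^2$, whatever the value of $\mu\ge0$. By rule (b), $\wh\kappa/m$ is expandable with bounded limit. So is $\wh D/F^2$, because $|X|\le F$ and $m|Z|\le F^2$.

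Rows 6--8 now apply. In these rows, the factor $m_j$ in $\wh p_j$ arises from summing over the $m_j$ visits of patient $j$. Dividing rows 7 and 8 by row 6 shows that $\overline D$ is expandable with bounded limit $u$.

\medskip\noindent\underline{\textbf{Step 4: the final equation}}

By rule (b), the arrays
\[
\frac{\wh D-\overline D}{F^2}\cdot\frac{Y-\phi^\top\wh D}{|Y|+F^2}
\qquad\text{and}\qquad
\frac{\wh D-\overline D}{F^2}\cdot\frac{\wh D^\top}{F^2}
\]
are expandable with bounded limits. Averaging them over visits, with kernels $K^Y$ and $RF^4$, gives $n^{-1}U(\phi)$ and $\wh\bH=n^{-1}\sum_i\int(\wh D_i-\overline D)\wh D_i^\top R_i\dd N_i$. Both are therefore asymptotically linear.

The definition of $u$ says that $\E\{\xi p(D-u)\}=0$ at every $t$. By Lemma~\ref{lem:model}(a), the two limits are
\[
\int\E\{\xi p(D-u)\}\beta_0\dd\Lambda_0=0
\qquad\text{and}\qquad
\E\int(D-u)D^\top R\dd N=\bH .
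\]
Thus $n^{-1}U(\phi)=\bar\psi+o_p(n^{-1/2})$ for some $\psi\in L_0^2(P)$, and $\wh\bH$ is invertible with probability tending to one. Since $U$ is affine, its unique root satisfies $\wh\phi-\phi=\wh\bH^{-1}n^{-1}U(\phi)$. The central limit theorem and Slutsky's lemma give the stated limit law. \qed

\section{The matrix $\bM$}\label{S:M}

It remains to read off $\psi$ from the rules of Lemma~\ref{lem:rules}. No further error bounds are needed. Fix the data $o$ of one patient, and write $[\,\cdot\,]_o$ for a quantity computed from $o$. Other data symbols refer to a generic patient, over whom $\E$ integrates. A dot denotes the influence at $o$, and $\dot v$ is the influence of $\wh\sigma^2$. Put
\[
\dd M^N=\dd N-\xi e^{\gamma^\top W}\dd\Lambda_0,\qquad
\dd M^Y=(Y-\phi^\top D)R\dd N-\xi p\beta_0\dd\Lambda_0 .
\]

The influence of $S_1/S_0$ at $\gamma$ is $[\xi e^{\gamma^\top W}(W-w)]_o/s_0$. The influence of $S_0(t;\wh\gamma)$ is $[\xi e^{\gamma^\top W}]_o-s_0+s_1^\top\dot\gamma$. Steps 1--3 therefore give, in order,
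\begin{align*}
\dot\gamma&=\Omega_\gamma^{-1}\Big[\int(W-w)\dd M^N\Big]_o,\qquad
\dot\alpha=\Omega_\alpha^{-1}\Big[V\int(R-\omega)\dd N\Big]_o,\\
\dot\Lambda(c)&=\Big[\int_0^c\frac{\dd M^N}{s_0}\Big]_o-\dot\gamma^\top\int_0^cw\dd\Lambda_0,\qquad
\dot\mu=e^{\gamma^\top W}\dot\Lambda(C)+\mu W^\top\dot\gamma,\\
\dot v&=\frac{[m(m-1)-(1+\sigma^2)\mu^2]_o-2(1+\sigma^2)\E(\mu\dot\mu)}{\E\mu^2},\\
\dot\kappa&=\frac{(m-\mu)\dot v-\sigma^2(1+m\sigma^2)\dot\mu}{(1+\mu\sigma^2)^2},\qquad
\dot p=p\Big\{(1-\omega)V^\top\dot\alpha-\frac{\dot\Lambda(C)}{\Lambda_0(C)}\Big\},
\end{align*}
with $\dot p=0$ when $m=0$. Put $\dot D=(0^\top,\dot\kappa Z^\top)^\top$. Rows 6--8 and the quotient rule show that the influence $\dot u$ of $\overline D$ satisfies
\begin{equation}\label{eq:udot}
\E\{\xi p(\dot D-\dot u)\}=-[\xi p(D-u)]_o-\E\{\xi\dot p(D-u)\}.
\end{equation}
Step 4 gives
\begin{align*}
\psi(o)={}&\Big[\int(D-u)(Y-\phi^\top D)R\dd N\Big]_o+\E\int(\dot D-\dot u)(Y-\phi^\top D)R\dd N\\
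&-\E\int(D-u)\,\dot\kappa\,\theta^\top Z\,R\dd N .
\end{align*}
For almost every $o$, these integrals converge absolutely by the Cauchy--Schwarz inequality, since influences and kernels are square integrable. For fixed $o$, the quantities $\dot D-\dot u$ and $\dot\kappa$ depend only on $(t,\cX,m)$. We may therefore apply Lemma~\ref{lem:model}(a) to both expectations, and then \eqref{eq:udot} to the first. The result is
\begin{equation}\label{eq:psi}
\psi(o)=\Big[\int(D-u)\dd M^Y\Big]_o-\E\int(D-u)\big(\beta_0\,\dot p+p\,\dot\kappa\,\theta^\top Z\big)\xi\dd\Lambda_0 ,
\end{equation}
and $\bM=\int\psi\psi^\top\dd P$. The first term in \eqref{eq:psi} is what one would obtain if $\gamma$, $\alpha$, $\Lambda_0$ and $\sigma^2$ were known. The second accounts for their estimation.

\end{document}
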